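# A Faint but Known Random Map Keeps Path Integration Errors Bounded on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path integration estimates a position by summing noisy increments, and its mean squared error grows linearly in time. Readings of the terrain can correct this error, but in an unbounded space each reading is compatible with infinitely many places. Here we ask when such readings stop the growth. We consider a Gaussian random walk in $\mathbb R^d$, with or without drift, observed through noisy increments and through one noisy reading of a known map per step. The map is a stationary random field with a finite range of dependence, and errors are averaged over it. We assume that the mean of some bounded statistic of a reading has positive integrated spatial covariance. For $d=1,2$ we prove that every moment of the optimal filter's error stays bounded for all time, however faint the map and however noisy the increments. For $d\ge3$ the same holds above a finite critical precision of the increments. Below it, the mean squared error at time $n$ is of order $n$ when the initial uncertainty is of order $\sqrt n$. If $d\ge3$ and the drift is nonzero, then at any given precision a sufficiently faint map leaves the mean squared error growing linearly, even from a known start.

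## I. Introduction

A ship in fog can estimate its position from its record of speed and heading, but the estimate worsens every hour. A depth sounder and a chart ought to help. Each sounding is noisy, however, and the same depth occurs all over the sea. Whether such weak and ambiguous cues can stop the error from growing is a basic question about navigation.

Kutschireiter, Rast and Drugowitsch [1] treated the combination of self-motion and landmark cues as a filtering problem with observed state increments (see also [2]). They derived an approximate filter for a heading on the circle, in which direct observations halt the decay of precision. If the heading is unwrapped onto the line, periodic cues cannot separate positions one period apart, and errors accumulate through cycle slips [3], [4]. Terrain-aided navigation [5] relies on irregular cues instead. We ask what the exact filter achieves when (i) the state space is unbounded, (ii) the landscape is random but known, (iii) the landscape is fixed in time, and (iv) the readings are arbitrarily weak.

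Two lines of work come close to this question. The first concerns random walks in random scenery. Benjamini and Kesten [6] showed that, on $\mathbb Z$ and $\mathbb Z^2$, an infinite noise-free record from a known start distinguishes almost every pair of sceneries. Sceneries can even be reconstructed, on the line under small noise [7] and in the plane with many colors [8]. These results identify the scenery and do not bound the error in the walker's current position.

The second concerns directed polymers, which correspond to a map that is redrawn at every step; see [9] for a related detection problem. Weak disorder leaves a polymer diffusive for $d\ge3$ [10], whereas any disorder changes its free energy for $d=1$ [11] and $d=2$ [12], [13]. We borrow three ideas from this literature: the second moment argument of [10], the multilinear statistics of [12], [13], and the search for rare local events used by Junk and Lacoin [14].

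Two obstacles remain. First, detecting a trajectory must be turned into locating its endpoint, although errors at different times are correlated through the map. Second, a planar walker without drift keeps returning to the same places. This inflates the variance of a sum of readings by a logarithmic factor [15], and a logarithmic factor is all that the planar polymer argument gains. We overcome both. To our knowledge, this gives the first time-uniform error bound under conditions (i)–(iv).

Section II describes the model. Section III shows that errors stay bounded as soon as two independent maps can be told apart at a single time scale. Section IV verifies this criterion for $d\le2$, which is our main result. Section V treats $d\ge3$.

## II. The localization problem with increment observations

The hidden position $X_n\in\mathbb R^d$, the increment observations $\Delta U_n$ and the readings $Z_n$ follow

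$$X_n=X_{n-1}+v+\kappa_x^{-1/2}W_n,\tag{1}$$

$$\Delta U_n=X_n-X_{n-1}+\kappa_u^{-1/2}V_n,\tag{2}$$

$$Z_n\sim p(\,\cdot\mid h(X_n)).\tag{3}$$

Here $W_n,V_n$ are independent standard Gaussian vectors, $v\in\mathbb R^d$ is a known drift, and $\kappa_x>0$. We allow $\kappa_u=0$, meaning that increments are not observed. The readings are conditionally independent given the map $h$, the path and the increment observations. This is the time-discretized model of [1], with the circle replaced by $\mathbb R^d$ and a drift allowed.

We make two assumptions throughout.

**(M1)** The map $h$ is a jointly measurable stationary random field with values in a Polish space, independent of $X_0,W,V$. Its restrictions to sets more than distance $1$ apart are independent.

**(M2)** For some bounded function $f$, the field $F(x)=\int f(z)\,p(z\mid h(x))\,dz$ satisfies

$$\gamma:=\int_{\mathbb R^d}\operatorname{cov}(F(0),F(x))\,dx>0.\tag{4}$$

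The integral in (4) is always nonnegative, and it may be arbitrarily small. We subtract a constant from $f$ so that $\mathbb EF=0$, and write $Y_n=f(Z_n)$.

**Example 1 (von Mises readings).** Let $h$ be a centered stationary Gaussian field with a nonzero continuous covariance $R\ge0$ supported in the unit ball. Let $Z_n$ be von Mises with mean direction $h(X_n)$ and concentration $\alpha>0$, as in the observation model of [1]. For $f=\sin$, the covariance in (4) is a positive multiple of $\sinh R(x)$. Both assumptions therefore hold for every $\alpha>0$.

Put $s^2=1/\kappa_x$ and $\sigma^2=1/(\kappa_x+\kappa_u)\le s^2$. Path integration computes $A_n=\mathbb E[X_n-X_0\mid U]$. Its error $O_n=X_n-A_n$ is a random walk with $\mathcal N(0,\sigma^2I)$ steps, independent of $U$. The optimal filter also knows the map, and its estimate is

$$\hat X_n=\mathbb E[X_n\mid h,\Delta U_{1:n},Z_{1:n}].$$

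At horizon $n$, a *blurred start* means $X_0\sim\mathcal N(0,nI)$. We call the model **localized** if, with a blurred start,

$$\sup_n\mathbb E|X_n-\hat X_n|^p<\infty\quad\text{for every }p\ge1.$$

Expectations include the map unless we condition on it. By Jensen's inequality, every estimator $X_n^\circ$ satisfies

$$\|X_n-\hat X_n\|_p\le2\|X_n-X_n^\circ\|_p.\tag{5}$$

It thus suffices to construct one good estimator. It also follows that localization persists when $\kappa_u$ increases. The moment bounds persist as well when $X_0$ is revealed, which by stationarity is the same as the known start $X_0=0$.

The letters $C,c$ denote positive constants whose values may change.

## III. A finite-time criterion for localization

### A. Telling two maps apart

Fix a duration $T$. Given $h$ and $A$, let $\mu_x^h$ be the law of $Z_{1:T}$ when $X_0\sim\mathcal N(x,2\sigma^2TI)$. Write $\|\mu\wedge\mu'\|$ for the *overlap* of two measures, the integral of the smaller of their densities. For probability measures this is the least possible sum of the two error probabilities of a test. With $h'$ an independent copy of $h$, define

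$$\omega(T)=\mathbb E\,\|\mu_0^h\wedge\mu_0^{h'}\|.\tag{6}$$

To make these measures local, fix $K\ge1$ and consider the *tube event*

$$|X_n-x-nv|\le Ks\sqrt T\qquad(0\le n\le T).\tag{7}$$

It fails with probability at most $\tau(K)=Ce^{-cK^2}$, with constants depending only on $d$. Let $\tilde\mu_x^h$ be the part of $\mu_x^h$ contributed by paths satisfying (7). It depends on $h$ only in the ball $B(x,r)$, where

$$r=|v|T+Ks\sqrt T.$$

We say that $x$ *beats* $x'$ if the density of $\tilde\mu_x$ at the observed readings is strictly larger than that of $\tilde\mu_{x'}$. The two measures may refer to different maps.

We use these notions in any window $(t,t+T]$ with $t\ge T$, taking the increments of $A$ from that window. The *candidates* are the points of $A_t+\sigma\sqrt T\,\mathbb Z^d$. The *true candidate* $x^*$ is the one nearest to $A_t+O_{t-T}$.

Condition on the maps, on $A$, and on everything up to time $t-T$. Then $X_t$ is Gaussian, with covariance $\sigma^2TI$ and mean within $\sigma\sqrt{dT}/2$ of $x^*$. Its density is at most $C_d=2^{d/2}e^{d/8}$ times that of $\mathcal N(x^*,2\sigma^2TI)$. Hence, for any set of rivals $x'$ determined by the conditioning, the probability that (7) fails for $x^*$, or that $x^*$ fails to beat some rival, is at most

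$$C_d\Big(e_A+\sum_{x'}\|\tilde\mu_{x^*}\wedge\tilde\mu_{x'}\|\Big).\tag{8}$$

Here $e_A$ is the failure probability of (7) given $A$, so that $\mathbb Ee_A\le\tau(K)$.

### B. From one scale to all times

A small overlap at one scale forces a much smaller overlap at the next.

**Lemma 1.** *Let $b=20(d+1)$. There is an integer $K_0=K_0(d)$ such that, for integers $K\ge K_0$ and $T\ge\kappa_x$,*

$$\omega(T)\le K^{-b}\quad\Longrightarrow\quad\omega(2K^8T)\le e^{-K/2}.$$

The proof is in Appendix A. We now turn the resulting tests into an estimator by pairwise comparisons, in the manner of [16].

**Theorem 1.** *Under (M1), there is $\delta=\delta(d)>0$ such that the model is localized whenever $\omega(T)\le\delta$ for a single $T\ge\kappa_x$.*

*Proof.* Enlarge $K_0$ so that $e^{-K/2}\le K^{-2b}$ for $K\ge K_0$, and put $\delta=K_0^{-b}$. Define $T_0=T$, $K_{j+1}=K_j^2$ and $T_{j+1}=2K_j^8T_j$. Lemma 1 and induction give

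$$\omega(T_j)\le\exp(-\sqrt{K_j}/2)\qquad(j\ge1).$$

The radii $r_j=|v|T_j+K_js\sqrt{T_j}\ge1$ satisfy $2r_j\le r_{j+1}\le CK_j^C$.

Fix $n$. Let $J$ be the largest index with $2T_J\le n$, or $-1$ if there is none. For $j\le J$, consider the window of the last $T_j$ readings, with tube parameter $K_j$. Let $\mathcal G_j$ be the event that its true candidate $x_j^*$ lies within $r_j$ of $X_n$ and beats every candidate $x'$ with

$$3r_j<|x'-x_j^*|\le10r_{j+1}.$$

The balls of radius $r_j$ around $x_j^*$ and $x'$ carry independent maps, so each overlap in (8) has mean at most $\omega(T_j)$. Thus

$$\mathbb P(\mathcal G_j^c)\le CK_j^C\omega(T_j)+C\tau(K_j),$$

which decays faster than every power of $K_j$.

Start from $\hat x_{J+1}=A_n$. Given $\hat x_{j+1}$, choose as $\hat x_j$ a candidate in $B(\hat x_{j+1},5r_{j+1})$ that beats all candidates in this ball farther than $3r_j$ from it. If there is none, put $\hat x_j=\hat x_{j+1}$.

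Suppose that $|\hat x_{j+1}-X_n|\le4r_{j+1}$ and that $\mathcal G_j$ holds. Then $x_j^*$ qualifies, and no candidate farther than $3r_j$ from it can qualify. Hence $|\hat x_j-X_n|\le4r_j$. In every case, the moves from $\hat x_{j+1}$ to $\hat x_0$ total at most $10r_{j+1}$. Splitting according to the largest scale at which a failure occurs gives

$$
\begin{aligned}
\mathbb E|\hat x_0-X_n|^p\le{}&(4r_0)^p+\sum_{j\le J}(14r_{j+1})^p\,\mathbb P(\mathcal G_j^c)\\
&+\mathbb E\big[(|O_n|+10r_{J+1})^p;\ |O_n|>4r_{J+1}\big].
\end{aligned}
$$

The sum is bounded uniformly in $n$. So is the last term, because $O_n\sim\mathcal N(0,(1+\sigma^2)nI)$ and $n<2T_{J+1}$. Now apply (5). ∎

## IV. Localization on the line and in the plane

**Theorem 2.** *Let $d\in\{1,2\}$, and assume (M1) and (M2). Then the model is localized for every $v\in\mathbb R^d$, every $\kappa_x>0$ and every $\kappa_u\ge0$.*

The proof occupies this section. It suffices to take $\kappa_u=0$, so that $\sigma=s$ and $A_n=nv$.

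### A. From correlations to a test

Put $\ell=\log T$, and use the tube parameter $K=\ell$. Let $P$ be the joint law of $(h,Z_{1:T})$ when $X_0\sim\mathcal N(0,2s^2TI)$, and let $Q$ be the product of its two marginals.

For a *site* $x\in5\mathbb Z^d$, let $\eta_x$ be the integral of $F$ over the cube $x+[0,1]^d$, normalized to have variance one. The normalization is possible by (4). These variables are independent, centered and bounded. Write $\eta_S=\prod_{x\in S}\eta_x$, fix a degree $q$, and set

$$m_S=\mathbb E_P[\eta_S\mid Z_{1:T}],\qquad G(T)=\sum_S\mathbb Em_S^2.\tag{9}$$

The sum runs over sets of $q$ sites whose cubes lie in $B(0,r)$. In the terminology of [17], $G$ is the squared norm of a low-degree part of the likelihood ratio.

**Lemma 2.** *Let $d\le2$. If, for some fixed $q$, we have $G(T)\ge\ell^{11}$ along a sequence $T\to\infty$, then $\liminf_{T\to\infty}\omega(T)=0$.*

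*Proof.* The statistic $\Lambda=\sum_Sm_S\eta_S$ satisfies $\mathbb E_P\Lambda=\mathbb E_Q\Lambda^2=G$ and $|\Lambda|\le T^C$. Split the range $(G/2,T^C]$ dyadically. Some $u\le T^C$ must then satisfy $uP(\Lambda>u)\ge cG/\ell$. Write $\mathcal E=\{\Lambda>u\}$ and $\pi=P(\mathcal E)$. We obtain

$$\pi\ge T^{-C},\qquad Q(\mathcal E)\le G/u^2\le C\ell^2\pi^2/G.\tag{10}$$

We search for this event over a longer time. Put

$$N=\lceil\ell/\pi\rceil,\qquad L=\lceil T\ell^4N^{2/d-1}\rceil,\qquad T'=NL,$$

and let $X_0\sim\mathcal N(0,2s^2T'I)$. For $0\le i<N$, trial $i$ uses the $T$ readings after time $t_i=iL$. For each trial, draw an independent uniform translate of $s\sqrt T\,\mathbb Z^d$. Search its points within distance $2\ell s\sqrt{T'}$ of $t_iv$. There are at most $C\ell^6N$ of them. A *match* at $x$ means that $h(x+\cdot)$ and the trial's readings belong to $\mathcal E$. Decide for $h$ if a match is found, and for $h'$ otherwise.

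If the readings come from $h'$, then (10) bounds the probability of any match by

$$C\ell^6N^2Q(\mathcal E)\le C\ell^{10}/G\to0.$$

Suppose that they come from $h$. Let $g$ be the density of $\mathcal N(0,2s^2TI)$. For the analysis only, select in trial $i$ the lattice point $x_i=x$ with probability $c_0(s\sqrt T)^dg(X_{t_i}-x)$, and no point with the remaining probability. These probabilities sum to at most one if $c_0=c_0(d)$ is small. Because the lattice was uniformly translated, the differences $X_{t_i}-x_i$ have subdensity $c_0g$, independently of each other and of $(h,X,Z)$.

Call the trial *successful* if a point is selected, the tube event holds around it, and it matches. This has probability at least $c_0(\pi-\tau(\ell))\ge c_0\pi/2$. It involves the map only in $B(X_{t_i},2r)$.

Call trial $i$ *fresh* if $|X_{t_i}-X_{t_j}|>5r$ for all $j<i$. For $v=0$, the probability that a trial is not fresh is at most

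$$C\sum_{j\le N}\big(\ell\sqrt{T/(jL)}\big)^d\le C/\ell,$$

where we used $\log N\le C\ell$. For $v\ne0$ it is at most $\sum_{j\ge1}e^{-cjL}$. So at least $N/2$ trials are fresh with probability tending to one.

Given the path and the selections, fresh trials succeed independently, with some probabilities $\pi_i$. By stationarity, $\pi_i$ depends only on $X_{t_i}-x_i$ and on the steps taken during trial $i$. It is therefore independent of the earlier $\pi_j$ and of the path up to $t_i$, which determines freshness. Successive conditioning gives

$$\mathbb P(\text{no success, at least }N/2\text{ fresh trials})\le(1-c_0\pi/2)^{N/2}\to0.$$

Finally, outside an event of probability $\tau(\ell)$, every successful point lies in the searched region. Thus $\omega(T')\to0$. ∎

### B. Correlations between the map and the readings

By the Cauchy–Schwarz inequality, any function $\Phi$ of the readings gives the lower bound

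$$\mathbb Em_S^2\ge(\mathbb E_P[\eta_S\Phi])^2/\mathbb E\Phi^2.\tag{11}$$

Let $\mathbf t=(t_1<\dots<t_q)$ be times in $[1,T]$, with gaps $u_i=t_{i+1}-t_i$. Write

$$Y_{\mathbf t}=\prod_iY_{t_i},\qquad w(\mathbf t)=\Big(T\prod_{i<q}u_i\Big)^{-d/2}.$$

We say that distinct sites $\mathbf x=(x_1,\dots,x_q)$ *fit* $\mathbf t$ if

$$|x_1-t_1v|\le\sqrt T,\qquad|x_{i+1}-x_i-u_iv|\le2\sqrt{u_i}.$$

For large $T$, their cubes then lie in $B(0,r)$.

**Lemma 3.** *If $|S|=q$, then $\eta_S$ is orthogonal under $P$ to every multilinear polynomial in the $Y_n$ of degree less than $q$. Moreover, there are $u_*,c>0$ such that*

$$\mathbb E_P[\eta_SY_{\mathbf t}]\ge c\,w(\mathbf t)$$

*whenever all gaps are at least $u_*$ and some ordering of $S$ fits $\mathbf t$.*

*Proof.* Condition on the path, and replace each $Y_n$ by $F(X_n)$. The $1$-neighborhoods of the cubes are more than distance $1$ apart. By (M1), the expectation vanishes unless each of the $q$ neighborhoods contains one of the positions. This proves the first claim.

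For degree $q$, the conditional expectation factorizes and equals

$$\sum_{\varsigma}\prod_i\varphi(X_{t_i}-x_{\varsigma(i)}),\qquad\varphi(x)=\mathbb E[\eta_0F(x)],$$

with the sum over permutations $\varsigma$. The function $\varphi$ is bounded and compactly supported, and $\int\varphi>0$ by (4).

The density of $(X_{t_1},\dots,X_{t_q})$ is a product of Gaussian factors. The factor for a gap $u$ is at most $Cu^{-d/2}$, and its gradient is at most $Cu^{-(d+1)/2}$. The first factor satisfies the same bounds with $u=T$. Each permutation therefore contributes $(\int\varphi)^q$ times the density at the permuted sites, with an error of at most $Cu_*^{-1/2}w(\mathbf t)$. All these main terms are nonnegative, and that of the fitting order is at least $c\,w(\mathbf t)$. Take $u_*$ large. ∎

### C. A walker with drift

Let $v\ne0$. Consider a fixed number of times, split into two groups by a gap of length $u$. The two groups of positions are more than distance $1$ apart except with probability $Ce^{-cu}$. On that event their readings are conditionally independent given the path, and the law of each group depends only on its own steps. Thus the joint law of the two groups is within $Ce^{-cu}$, in total variation, of the product law. Applying this to the largest gap shows that the joint cumulants of $(Y_n)$ of each fixed order decay exponentially in the diameter of the set of times.

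Let ${:}Y_{\mathbf t}{:}$ be the Wick product, which is $Y_{\mathbf t}$ plus multilinear terms of lower degree. The diagram formula [18] expresses $\mathbb E[{:}Y_{\mathbf t}{:}\,{:}Y_{\mathbf t'}{:}]$ as a sum of products of cumulants. The sum is over partitions of the $2q$ factors in which every block meets both $\mathbf t$ and $\mathbf t'$. Hence this matrix has bounded absolute row sums, and so bounded operator norm.

Restrict to $t_1\le T/q$ and $u_*\le u_i\le T/q$. For each $\mathbf x$, apply (11) to

$$\Phi=\sum_{\mathbf t:\ \mathbf x\text{ fits }\mathbf t}w(\mathbf t)\,{:}Y_{\mathbf t}{:}\,.$$

Lemma 3 and the operator bound give $\mathbb Em_S^2\ge c\sum w(\mathbf t)^2$, with the sum over the same $\mathbf t$. For large $u_*$, each $\mathbf t$ is fitted by at least $c/w(\mathbf t)$ tuples $\mathbf x$. Each set $S$ has $q!$ orderings. Therefore

$$G(T)\ge c\sum_{\mathbf t}w(\mathbf t)\ge cT^{1-d/2}\Big(\sum_{u_*\le u\le T/q}u^{-d/2}\Big)^{q-1}\ge c\,\ell^{q-1}.$$

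Taking $q=13$ verifies the hypothesis of Lemma 2.

### D. A walker without drift

Let $v=0$. Correlations are now not summable, and the preceding argument fails. However, returns inflate only the part of a statistic's variance that is explained by the map. We construct many statistics for which this part is a small fraction of the total. They can be averaged over a long range of scales at little cost, and their number then outgrows their variance.

A *statistic of span $k$* is a centered multilinear polynomial $\Phi$ in $Y_1,\dots,Y_k$. Write $\Phi^{(i)}$ for its shift by $ik$ steps, and define

$$[\Phi]_p=\big\|\mathbb E[\Phi\mid h,X_0,X_k]\big\|_p.$$

For $L=Nk$, its *average*

$$\mathcal A_L\Phi=N^{-(1-d/4)}\sum_{i=N}^{2N-1}\Phi^{(i)}\tag{12}$$

is regarded as a statistic of span $3L$.

Let $m$ be a large integer. We write $\lesssim$ for bounds that hold for every $p\ge2$ up to a factor $C_p(\log m)^{C_p}$, uniformly in the spans.

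**Lemma 4.** *Let $v=0$ and $d\le2$. Suppose that $\|\Phi\|_p\lesssim a$ and $[\Phi]_p\lesssim1$, where $1\le a\le m^C$. Then*

$$\|\mathcal A_L\Phi\|_p\lesssim a+\sqrt{\log L},\qquad[\mathcal A_L\Phi]_p\lesssim1.$$

The proof is in Appendix B.

Take two such statistics, with bounds $a_1,a_2$ and with spans dividing $L$. Let $B_1=\mathcal A_L\Phi_1$, and let $B_2$ be $\mathcal A_L\Phi_2$ shifted by $3L$ steps. Their *join at scale $L$* is

$$\Psi=B_1B_2-\mathbb E[B_1B_2],$$

of span $6L$. The two factors are conditionally independent given $h,X_0,X_{3L},X_{6L}$. Lemma 4, with the inequalities of Hölder and Jensen, therefore gives

$$\|\Psi\|_p^2\lesssim(a_1^2+\log L)(a_2^2+\log L),\qquad[\Psi]_p\lesssim1.\tag{13}$$

Level $0$ consists of the single statistic $Y_1$. At each later level, we join every ordered pair from the preceding level at every scale $L=6^j$, with $j$ in the range below. All spans are powers of $6$, so the divisibility requirement holds. The last column follows from (13).

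| Level | Range of $j$ | Number of statistics | Bound on squared norms |
|---|---|---|---|
| 1 | $(m,2m]$ | $m$ | $m^2$ |
| 2 | $(m^2,2m^2]$ | $m^4$ | $m^4$ |
| 3 | $(3m^4,4m^4]$ | $m^{12}$ | $m^8$ |
| 4 | $(4m^4,5m^4]$ | $m^{28}$ | $m^{16}$ |
| 5 | $(5m^4,6m^4]$ | $m^{60}$ | $m^{32}$ |
| 6 | $(6m^4,7m^4]$ | $m^{124}$ | $m^{64}$ |

Finally, average each statistic of level 6 at scale $6^{8m^4}$, and put $T=3\cdot6^{8m^4}$. We obtain $m^{124}$ statistics $\Phi$ of span $T$ and degree $q=64$, each with $\mathbb E\Phi^2\le m^{64+o(1)}$.

Each $\Phi$ is specified by the scales $L_1,\dots,L_{q-1}$ of its joins, where $L_i$ belongs to the join separating the $i$th and $(i+1)$th factors. By (12), its part of top degree is

$$|\mathcal T|^{-(1-d/4)}\sum_{\mathbf t\in\mathcal T}Y_{\mathbf t},\qquad|\mathcal T|=\frac T3\prod_{i<q}\frac{L_i}6.$$

The gaps of every $\mathbf t\in\mathcal T$ satisfy $2L_i<u_i<4L_i$, so $w(\mathbf t)\ge c|\mathcal T|^{-d/2}$.

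Assign to $\Phi$ all tuples of distinct sites with

$$|x_1|\le\sqrt T,\qquad\sqrt{L_i}<|x_{i+1}-x_i|\le2\sqrt{L_i}.$$

There are at least $c|\mathcal T|^{d/2}$ of them. They fit every $\mathbf t\in\mathcal T$, so Lemma 3 gives $\mathbb E_P[\eta_S\Phi]\ge c|\mathcal T|^{-d/4}$. By (11), the sum of $\mathbb Em_S^2$ over these tuples is at least $c/\mathbb E\Phi^2$.

Since $2<\sqrt6$, no tuple is assigned to two statistics. Allowing for the $q!$ orderings of a set, we conclude that

$$G(T)\ge m^{124-64-o(1)}=\ell^{15-o(1)}.$$

The hypothesis of Lemma 2 thus holds for every $v$. Lemma 2 and Theorem 1 complete the proof of Theorem 2. ∎

*Remark 1.* From a known start, the Borel–Cantelli lemma also gives a statement for a fixed map. For almost every $h$, almost surely, $|X_n-\hat X_n|=o(n^\epsilon)$ for every $\epsilon>0$.

## V. Three and more dimensions

### A. A critical precision

**Theorem 3.** *Let $d\ge3$, and assume (M1) and (M2). For each $\kappa_u$, either the model is localized or, with a blurred start,*

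$$\liminf_{n\to\infty}n^{-1}\,\mathbb E|X_n-\hat X_n|^2>0.\tag{14}$$

*There is $\kappa_u^*\in[0,\infty)$ such that the model is localized for $\kappa_u>\kappa_u^*$, while (14) holds for $\kappa_u<\kappa_u^*$.*

*Proof.* Suppose that (14) fails, and work along a subsequence on which the mean squared error is $o(n)$. Fix $K$ and a unit vector $e\perp v$, and put $x_\pm=\pm2Ks\sqrt n\,e$. After division by $\sqrt n$, the laws $\mathcal N(x_\pm,2\sigma^2nI)$ are fixed and absolutely continuous with respect to $\mathcal N(0,I)$. The same estimator therefore has error $o(\sqrt n)$ in probability from either of these starts.

On the tube events (7) with $T=n$, the paths stay in the half-spaces $\pm e\cdot x\ge Ks\sqrt n$. Testing by the sign of $e\cdot\hat X_n$ shows that $\mathbb E\|\tilde\mu_{x_+}^h\wedge\tilde\mu_{x_-}^h\|\to0$. The two half-spaces carry independent maps, so $\omega(n)\le2\tau(K)+o(1)$. For large $K$, Theorem 1 gives localization.

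Localization is monotone in $\kappa_u$, so it remains to prove it for large $\kappa_u$. Let $F'$ be the field $F$ built from $h'$. Test $h$ against $h'$ by the sign of

$$\frac1T\sum_{n\le T}Y_n\big(F(A_n)-F'(A_n)\big).$$

First replace $A_n$ by $X_n$. The statistic then has mean $\pm\operatorname{var}F(0)\ne0$, according to which map is true. Its variance is at most

$$CT^{-2}\sum_{n,n'}\mathbb P(|X_n-X_{n'}|\le1)\le CT^{-1/2}.$$

Fix $T$ large and let $\kappa_u\to\infty$. Then $\sigma\to0$, and $X_n-A_n\to0$ in the experiment defining (6). A bounded measurable stationary field is continuous in mean square, so the replacement has a vanishing effect. Hence $\omega(T)\le\delta$ for large $\kappa_u$. ∎

### B. Faint maps do not suffice

Say that the readings have *contrast at most $\beta$* if $p(z\mid a)\le e^\beta p(z\mid a')$ for all $z,a,a'$. In Example 1 the contrast is at most $2\alpha$.

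**Theorem 4.** *Let $d\ge3$ and $v\ne0$. There is $\beta_0=\beta_0(d,v,\kappa_x,\kappa_u)>0$ such that (14) holds even from the known start $X_0=0$, whenever (M1) holds and the contrast is at most $\beta_0$. In particular, the threshold $\kappa_u^*$ of Theorem 3 tends to infinity as the contrast tends to zero.*

*Proof.* We reveal most of the path to the observer and apply a second moment argument to what remains. Choose coordinates with $v=|v|e_1$.

For small $\epsilon>0$, a step of $O$ can be generated as follows. With probability $\epsilon$ the step is *marked* and equals $2e_1+\zeta_i$, with $\zeta_i$ uniform on $[0,1]^d$. Otherwise it is drawn from the remainder of its Gaussian law. Let $R_n$ be the first coordinate of $X_n$ with all $\zeta_i$ set to zero. Taking $\epsilon<|v|$, this is a random walk with positive drift and Gaussian tails.

An *attempt* is a marked step $i$ that starts from a running maximum of $R$ and increases $R$ by more than $1$. It is a *cut* if $R$ never afterwards falls below $R_i$. The cuts divide the path into pieces $k=0,1,\dots$, with lengths $n_k$ and diameters $\rho_k$. Whatever the values of the $\zeta_i$, each piece lies more than $1$ ahead of all earlier pieces in the first coordinate.

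This is the usual regeneration structure [19]: the shapes of the pieces are independent, and identically distributed for $k\ge1$. Their lengths have an exponential moment. Indeed, each attempt is a cut with a fixed positive probability. Both the time at which a failed attempt falls back and the wait for the next attempt have exponential tails. Thus $n_0$ is a geometric sum of such times, and later pieces have the same law conditioned on an event of positive probability. It follows also that $\rho_k$ has all moments.

Reveal $U$, the marks, and all steps, except for the variables $\zeta_i$ at cuts. Condition on this information, and consider the readings up to time $n$. Let $\nu_k$ be the law of the readings in piece $k$, averaged over the map. By stationarity, it does not depend on the hidden $\zeta_i$. Let $Q$ now be the product of the law of $h$ and the $\nu_k$.

Given the hidden variables, the true law has density $\lambda=\prod_k\lambda_k$ with respect to $Q$. Here $\lambda_k$ is the likelihood of the readings in piece $k$, divided by its average over the map. We have $\lambda_k\le e^{\beta n_k}$. Also, $\lambda_k$ integrates to one over the map alone, and over the readings alone.

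Draw a second copy of the hidden variables, with density $\lambda'$. The two copies of piece $k$ differ by a translation $D_k$. The sequence $(D_k)$ is a random walk from $0$, independent of the revealed information, with density at most $Ck^{-d/2}$ for $k\ge1$. We claim that

$$\mathbb E_Q[\lambda\lambda']\le\Xi:=\exp\Big(\beta\sum_{k\ge0}n_k\mathbf 1\{|D_k|\le\rho_k+1\}\Big).\tag{15}$$

Integrate out the pieces, starting from the last. If $|D_k|\le\rho_k+1$, bound $\lambda_k'$ by $e^{\beta n_k}$ and integrate $\lambda_k$ over its readings. Otherwise the two copies of piece $k$ are more than $1$ apart. The copy that is further ahead is also more than $1$ from every earlier piece of both paths. Integrate its factor over the map there, and then the other factor over the readings. The result is one, which proves (15).

Averaging over the pieces gives

$$\mathbb E\Xi^2=\mathbb Ee^{2\beta n_0}\ \mathbb E\prod_{k\ge1}(1+H(D_k)),\qquad H(x)=\mathbb E\big[(e^{2\beta n_1}-1)\mathbf 1\{|x|\le\rho_1+1\}\big].$$

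Since $d\ge3$, we have $\sup_x\sum_{k\ge1}\mathbb EH(x+D_k)\le C\|H\|_1$, and $\|H\|_1\to0$ as $\beta\to0$. Expanding the product bounds its expectation by $\sum_{j\ge0}(C\|H\|_1)^j$. Hence $\mathbb E\Xi^2\le2$ for small $\beta$.

Let $k(n)$ be the piece containing time $n$. Write the probability that an estimator lies within $\theta\sqrt n$ of $X_n$ as an expectation under $Q$, and square it by Jensen's inequality. Two endpoints within $\theta\sqrt n$ of the same estimate are within $2\theta\sqrt n$ of each other. Thus (15) yields

$$
\begin{aligned}
\mathbb P(|X_n-\hat X_n|\le\theta\sqrt n)^2&\le\mathbb E\big[\Xi\,\mathbf 1\{|D_{k(n)}|\le2\theta\sqrt n\}\big]\\
&\le\sqrt2\;\mathbb P(|D_{k(n)}|\le2\theta\sqrt n)^{1/2}.
\end{aligned}
$$

As $k(n)/n$ tends to a positive constant, the right-hand side is at most $C\theta^{d/2}+o(1)$. A small $\theta$ gives (14). ∎

## VI. Conclusion

We have shown that, under (M1) and (M2), any amount of information from a known random map stops the growth of path integration errors in one and two dimensions. In higher dimensions there is a critical precision for the increment observations. For a walker with drift, this precision is positive when the map is faint, so the restriction to $d\le2$ in Theorem 2 cannot be removed.

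Several questions remain. We have not proved that the critical precision can be positive when $d\ge3$ and $v=0$. The alternative in Theorem 3 concerns a blurred start, and it does not exclude intermediate growth from a known start outside the regime of Theorem 4. Our results hold at each fixed sampling step, and the constants in Theorem 2 are far too large for practical use. It would be valuable to find the true size of the error, and to learn whether a filter with a fixed representation, as sought in [1], can keep it bounded.

## Appendix

### A. Proof of Lemma 1

As in multiscale analysis [20], we tolerate a few defective places at each scale. All constants here depend only on $d$. The assumption $T\ge\kappa_x$ ensures that $r\ge1$.

Put $M=K^8$ and $T'=2MT$. Consider the $M$ windows $(t_i,t_i+T]$, with $t_i=(2i+1)T$ for $0\le i<M$. In each window, and for each of the two maps, retain the candidates within $2K\sigma\sqrt{T'}$ of $A_{t_i}$. There are at most $CK^{5d}$. Except with probability $CMe^{-cK^2}$, every true candidate is among them and lies within $r$ of $X_{t_i}$.

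*Regular windows.* In a given window, let $\omega_A$ be the conditional mean, given $A$, of $\|\tilde\mu_x^h\wedge\tilde\mu_{x'}^{h'}\|$. By stationarity it depends only on that window's increments of $A$, and not on $x,x'$. Call the window *regular* if $\omega_A\le K^{1-b}$ and $e_A\le1/K$. Windows are irregular independently, each with probability at most $2/K$. At most $M/10$ are irregular, except with probability $e^{-cM}$.

*Defects.* A *defect* is a regular window together with a pair of its candidates $x,x'$, one for each map, whose overlap exceeds $K^{-b/2}$. Given $A$, each possible defect occurs with probability at most $K^{1-b/2}$.

Choose a maximal family of defects whose points $x$ are pairwise more than $3r$ apart, and whose points $x'$ are too. Defects separated in this way are conditionally independent given $A$. The probability that the family has at least $K$ members is therefore at most

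$$(CMK^{10d}K^{1-b/2})^K=(C/K)^K\le e^{-K}.$$

Suppose it has fewer. In every window, discard the candidates for $h$ within $3r$ of one of the family's points $x$. Do the same for $h'$ with the points $x'$. By maximality, no defect survives. The discarding depends only on $h,h',A$.

*Few true candidates are discarded.* For $j\ge32$,

$$\mathbb P(|X_{2jT}-X_0|\le16r)\le CK/\sqrt j.$$

If $|v|T\le Ks\sqrt T$, this follows from the density bound for one coordinate. Otherwise $r\le2|v|T$, and it follows from Chebyshev's inequality.

Thus, from any point of a ball of radius $8r$, the sequence $(X_{t_i})$ makes at most $CK\sqrt M=CK^5$ visits to that ball in expectation. By the Markov property, the probability of $K^7/10$ visits is at most $Ce^{-cK^2}$. Apply this to each ball $B(X_{t_i},8r)$, from time $t_i$ on. Except with probability $CMe^{-cK^2}$, no ball of radius $4r$ contains more than $M/(10K)$ of the points $X_{t_i}$. Consequently, the true candidate is discarded in at most $M/10$ windows.

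*The test.* A window votes for $h$ if some remaining candidate for $h$ beats all remaining candidates for $h'$. Otherwise it votes for $h'$. Under either hypothesis, the vote is correct if the true candidate remains and beats all remaining candidates of the other map.

In a regular window whose true candidate remains, (8) bounds the conditional probability of a wrong vote by

$$C(K^{-1}+K^{5d-b/2})\le1/20.$$

The conditioning includes all earlier votes. By the Azuma–Hoeffding inequality, such windows cast at most $M/10$ wrong votes, except with probability $e^{-cM}$.

Outside the exceptional events, at most $3M/10$ votes are wrong, so the majority is correct. Summing the exceptional probabilities under both hypotheses gives $\omega(T')\le e^{-K/2}$ for large $K$. ∎

### B. Proof of Lemma 4

We use the Marcinkiewicz–Zygmund inequality: independent centered variables satisfy $\|\sum\xi_i\|_p^2\le C_p\|\sum\xi_i^2\|_{p/2}$ for $p\ge2$.

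Call $(X_{ik})_i$ the *skeleton*, and put

$$D_i=\mathbb E[\Phi^{(i)}\mid h,X_{ik},X_{(i+1)k}],\qquad\bar D_i=\mathbb E[\Phi^{(i)}\mid X_{ik},X_{(i+1)k}].$$

Given the map and the skeleton, the variables $\Phi^{(i)}-D_i$ are independent and centered. Since $N^{1/2}\le N^{1-d/4}$, they contribute $\lesssim a$ to $\|\mathcal A_L\Phi\|_p$. They contribute nothing to $[\mathcal A_L\Phi]_p$.

By stationarity, $\bar D_i$ depends only on $\Delta_i=X_{(i+1)k}-X_{ik}$. These variables are therefore independent and centered, and they contribute $\lesssim1$ to both norms.

It remains to treat $D_i-\bar D_i$. Put $\rho_j=2^j\sqrt k\log m$. Split $\Phi^{(i)}$ according to the least $j\ge0$ for which the path stays in $B(X_{ik},\rho_j)$ during its $k$ steps. This gives

$$D_i-\bar D_i=\sum_{j\ge0}D_{i,j}.$$

Given the skeleton, $D_{i,j}$ is centered and depends on the map only in that ball. For $j\ge1$, Hölder's inequality and Gaussian tails give

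$$\|D_{i,j}\|_p\le C\|\Phi\|_{2p}\exp(-c_p4^j\log^2m).$$

The term $j=0$ is bounded by subtraction. Since $a\le m^C$, we obtain

$$\|D_{i,j}\|_p\lesssim16^{-j}\qquad(j\ge0).\tag{16}$$

Fix $j$, and partition space into boxes of side $3\rho_j$. Color them periodically with $2^d$ colors. The $\rho_j$-neighborhoods of boxes of one color carry independent maps.

*The full norm.* Let $n_i$ count the skeleton points with indices in $[N,2N)$ that share the box of $X_{ik}$. Given the skeleton, group the terms by box and apply the Marcinkiewicz–Zygmund inequality to each color. The inequalities of Cauchy–Schwarz and Hölder then give

$$\Big\|\sum_iD_{i,j}\Big\|_p^2\le C_p\Big\|\sum_in_iD_{i,j}^2\Big\|_{p/2}\le C_pN\max_i\|n_i\|_p\,\|D_{i,j}\|_{2p}^2.$$

From any start, the skeleton lies in a given ball of radius $C\rho_j$ after $u$ steps with probability at most $C(2^j\log m)^du^{-d/2}$. The Markov property, applied forward and backward from $i$, gives

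$$\|n_i\|_p\le C_p(2^j\log m)^d\sum_{u\le N}u^{-d/2}.$$

Moreover, for $d\le2$,

$$N^{-(2-d/2)}\,N\sum_{u\le N}u^{-d/2}\le C(1+\log N).$$

Taking square roots and summing over $j$ with (16) gives a contribution $\lesssim1+\sqrt{\log L}$. This proves the first bound.

*The conditional norm.* By Jensen's inequality, we may condition the $i$th term on $\Delta_i$ in addition to $h,X_0,X_{3L}$. At least $L$ steps lie on each side of this term. Under the conditioning, $X_{ik}$ therefore has a Gaussian density $g$, independent of $h$, with $\|g\|_\infty\le CL^{-d/2}$.

The conditional mean of $D_{i,j}$ is the integral against $g$ of a stationary centered field, whose value at $x$ depends on the map only in $B(x,\rho_j)$. Apply the Marcinkiewicz–Zygmund inequality to the integrals over boxes of each color. Since

$$\sum_{\text{boxes }B}\Big(\int_Bg\Big)^2\le C\rho_j^dL^{-d/2},$$

we find

$$\big\|\mathbb E[D_{i,j}\mid h,X_0,X_{3L}]\big\|_p\le C_p(2^j\log m)^{d/2}N^{-d/4}\|D_{i,j}\|_p.$$

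There are $N$ terms, and the normalization in (12) cancels the resulting factor $N^{1-d/4}$. Summing over $j$ with (16) proves the second bound. ∎

## References

[1] A. Kutschireiter, L. Rast, and J. Drugowitsch, "Projection filtering with observed state increments with applications in continuous-time circular filtering," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2102.09650.

[2] N. Nüsken, S. Reich, and P. J. Rozdeba, "State and parameter estimation from observed signal increments," *Entropy*, vol. 21, art. 505, 2019.

[3] A. J. Viterbi, "Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques," Jet Propulsion Laboratory, Tech. Rep. 32-427, 1963.

[4] D. Ezri, B.-T. Bobrovsky, and Z. Schuss, "The exit problem in optimal non-causal estimation," arXiv:0802.0414, 2008.

[5] N. Bergman, L. Ljung, and F. Gustafsson, "Terrain navigation using Bayesian statistics," *IEEE Control Syst. Mag.*, vol. 19, no. 3, pp. 33–40, 1999.

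[6] I. Benjamini and H. Kesten, "Distinguishing sceneries by observing the scenery along a random walk path," *J. Anal. Math.*, vol. 69, pp. 97–135, 1996.

[7] H. Matzinger and S. W. W. Rolles, "Reconstructing a random scenery observed with random errors along a random walk path," *Probab. Theory Related Fields*, vol. 125, pp. 539–577, 2003.

[8] M. Löwe and H. Matzinger, "Scenery reconstruction in two dimensions with many colors," *Ann. Appl. Probab.*, vol. 12, pp. 1322–1347, 2002.

[9] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, pp. 1726–1757, 2008.

[10] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, vol. 123, pp. 529–534, 1989.

[11] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," *ALEA*, vol. 2, pp. 267–277, 2006.

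[12] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Comm. Math. Phys.*, vol. 294, pp. 471–503, 2010.

[13] Q. Berger and H. Lacoin, "The high-temperature behavior for the directed polymer in dimension 1+2," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, pp. 430–450, 2017.

[14] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562, 2024.

[15] E. Bolthausen, "A central limit theorem for two-dimensional random walks in random sceneries," *Ann. Probab.*, vol. 17, pp. 108–115, 1989.

[16] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, pp. 273–325, 2006.

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

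[18] L. Giraitis and D. Surgailis, "Multivariate Appell polynomials and the central limit theorem," in *Dependence in Probability and Statistics*, Birkhäuser, 1986, pp. 21–71.

[19] A.-S. Sznitman and M. Zerner, "A law of large numbers for random walks in random environment," *Ann. Probab.*, vol. 27, pp. 1851–1869, 1999.

[20] H. von Dreifus and A. Klein, "A new proof of localization in the Anderson tight binding model," *Comm. Math. Phys.*, vol. 124, pp. 285–299, 1989.
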